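# Kolmogorov widths and the gradient complexity of projection-free convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function, with $L$-Lipschitz gradient on a Euclidean space, over a compact convex set $X$ accessed through a linear optimization (LO) oracle. Let $\rho_1\ge\rho_2\ge\cdots$ be the Kolmogorov widths of $X$. We give a deterministic method that does not know the widths and finds an $\varepsilon$-solution using, up to logarithmic factors, $\min_m\{m+\rho_m\sqrt{mL/\varepsilon}\}$ evaluations of the function and its gradient and $\min_m\{m+L\rho_m^2/\varepsilon\}$ LO calls. Both counts are optimal up to these factors, even for randomized methods, in the worst case over high-dimensional sets whose widths are bounded by any given nonincreasing sequence with positive infimum. The first count remains optimal when projections onto $X$ are allowed. If a compact convex set $K\supset X$ with entropy numbers $e_m$ is known explicitly, then $\min_m\{m+e_m\sqrt{L/\varepsilon}\}$ evaluations suffice, again up to logarithmic factors. All bounds count oracle calls only, and auxiliary computations are taken to be exact.

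## 1 Introduction

Projection-free methods address the problem

$$f^*:=\min_{x\in X}f(x),\tag{1}$$

where $X$ is convex and $f$ is a convex function with $L$-Lipschitz gradient, by minimizing linear functions over $X$. If $X$ is compact with radius $D$, the conditional gradient method of Frank and Wolfe [3] finds an $\varepsilon$-solution, that is, a point $y\in X$ with $f(y)-f^*\le\varepsilon$, using $\mathcal O(LD^2/\varepsilon)$ gradients and LO calls. The conditional gradient sliding method of Lan and Zhou [11] reduces the number of gradients to $\mathcal O(D\sqrt{L/\varepsilon})$, as in accelerated methods with projections [18]. Gonçalves, Melo and Monteiro [5] extended these bounds to unbounded sets by using an LO oracle for the intersections of $X$ with balls. In their bounds, $D$ is replaced by the distance $d_0$ from the starting point to the solution set.

These results describe the feasible set by one length, and they are optimal when nothing else is assumed [8, 9, 17]. Many sets, however, are thin in most directions. It is then unclear how many gradients are needed, whether projections can save gradients, and whether saving gradients must cost extra LO calls.

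This paper answers the three questions in terms of the Kolmogorov widths

$$\rho_m(X):=\min_{\dim W<m}\ \max_{x\in X}\operatorname{dist}(x-x^0,W),\qquad m\ge1,$$

where $x^0\in X$ is the starting point and $W$ is a linear subspace. With $\delta:=\sqrt{\varepsilon/L}$, let

$$G(X):=\min_{m\ge1}\left\{m+\sqrt m\,\frac{\rho_m(X)}{\delta}\right\},\qquad N(X):=\min_{m\ge1}\left\{m+\frac{\rho_m(X)^2}{\delta^2}\right\}.\tag{2}$$

We assume that $f$ is smooth on the whole space and that its value is returned with its gradient. The notation $\tilde{\mathcal O}$ hides powers of $\log(2+D/\delta)$ and has no dependence on the dimension. We prove the following for compact $X$.

- **Upper bound (Theorem 4.4).** One deterministic method, which sees $X$ only through the LO oracle, uses $\tilde{\mathcal O}(G(X))$ gradients and $\tilde{\mathcal O}(N(X))$ LO calls.
- **Lower bounds (Theorem 5.1).** Fix any nonincreasing bounds on the widths with positive infimum. In the worst case over such sets in high dimension, every randomized method with feasible output needs $\Omega(G)$ gradients and $\Omega(N)$ LO calls. The gradient bound holds even with projections onto $X$ and the oracle of [5].
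- **Known sets (Theorem 4.7).** If a compact convex set $K\supset X$ with entropy numbers $e_m(K)$ is given explicitly, then $\tilde{\mathcal O}(J)$ gradients and $\tilde{\mathcal O}(N(X)+J)$ LO calls suffice, where $J=\min_m\{m+e_m(K)/\delta\}$.

Thus, on each of these classes and up to logarithms, projections save no gradients and there is no trade-off between the two oracles. Explicit knowledge of the set does save gradients: on our hard instances it reduces their number from $\Omega(G)$ to $\tilde{\mathcal O}(\sqrt G)$. The table shows the bounds for $L=1$ and $\rho_m\le\max\{m^{-s},\delta\}$, without logarithms.

| | Gradients | LO calls |
|---|---|---|
| Bounds of [5, 11] | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| $X$ given by an oracle (tight) | $\varepsilon^{-\min\{1/2,\ 1/(2s+1)\}}$ | $\varepsilon^{-1/(2s+1)}$ |
| $X$ known explicitly (upper bounds) | $\varepsilon^{-1/(2s+2)}$ | $\varepsilon^{-1/(2s+1)}$ |

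Several lines of work are close to ours. Widths and entropy numbers govern greedy approximation algorithms [1, 12]. In dimension $n$, Halbey, Welzel and Pokutta [7] use about $n$ first-order calls and $n^2$ LO calls, up to logarithms. They allow nonsmooth objectives and query only feasible points. Under our stronger assumptions, both quantities in (2) are at most $n+1$. For known sets whose geometry differs from that of the objective, improved first-order rates were recently studied in [2] for Lipschitz functions and in [13] for smooth ones. The latter work uses deep cuts at Steiner points, and the alternative between descent and a deep cut in our Lemma 3.2 is of the same kind; see also the accelerated level methods of [10]. We also build on the inscribed ellipsoid method [20] and on centers of gravity under a log-concave prior [4].

The paper is organized as follows. Section 2 collects background and introduces a regularized master problem. Section 3 turns any suitable cutting-plane rule into an accelerated projection-free method. Section 4 gives two such rules, and Section 5 proves the lower bounds. The appendix contains the proofs of three technical lemmas.

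## 2 Notation and background materials

Let $\mathbb E$ be a Euclidean space of dimension $n$, and let $B(x,r)$ denote a closed ball. For a positive definite operator $S$, we write $\|x\|_S:=\langle x,Sx\rangle^{1/2}$, and $\gamma_S$ denotes the centered Gaussian measure with covariance $S$. Expectation is denoted by $\mathbf E$. Unless stated otherwise, we assume the following.

**(A1)** $X$ is compact and convex, and $x^0\in X\subset B(x^0,D)$ for given $x^0$ and $D$. For any $g\in\mathbb E$, the LO oracle returns a minimizer of $\langle g,\cdot\rangle$ over $X$.

**(A2)** $f:\mathbb E\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbb E$, for a given $L>0$. A *gradient evaluation* at $x\in\mathbb E$ returns $f(x)$ and $\nabla f(x)$.

With $l_f(x,z):=f(z)+\langle\nabla f(z),x-z\rangle$, we have

$$l_f(x,z)\le f(x)\le l_f(x,z)+\frac L2\|x-z\|^2\qquad\forall x,z\in\mathbb E.\tag{3}$$

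In particular, the LO answer $v$ for $g=\nabla f(x^0)$ satisfies $f(v)-f^*\le LD^2/2$. We may therefore assume $\delta\le D$. We translate so that $x^0=0$, fix a solution $x^*$ of (1), and put

$$\Lambda:=\log_2(2+D/\delta).$$

Note that $G(X)\le1+D/\delta$, $N(X)\le1+D^2/\delta^2$ and $G(X)\le\frac32N(X)$.

### 2.1 Log-concave measures

We use three published results. Let $\phi_s$ denote the density of $\gamma_{s^2I}$.

**Proposition 2.1.**

*a) (Grünbaum's inequality [14].) Under a log-concave probability density, every halfspace containing the barycenter has probability at least $1/e$.*

*b) (Prékopa [19].) If $w$ is log-concave, then so is $x\mapsto\int w(x+y)\,d\gamma_S(y)$.*

*c) (McMullen [15], Vitale [22].) If $Z$ is compact and convex and $\chi$ is a standard Gaussian vector, then*

$$\int\max_{a\in Z}\phi_s(y-a)\,dy\le\exp\Big(\frac1s\,\mathbf E\max_{a\in Z}\langle\chi,a\rangle\Big).$$

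### 2.2 A regularized master problem

For $x\in\mathbb E$, let $\hat x:=(x,1)$. A vector $\xi=(g,b)\in\mathbb E\times\mathbb R$ represents the affine function $\langle\xi,\hat x\rangle=\langle g,x\rangle+b$. Let $Y\subset\mathbb E$ and $V\subset X$ be finite and nonempty. They will store the points where $f$ was evaluated and the LO answers. Define

$$\begin{aligned}\varphi_Y(\xi)&:=\min_{z\in Y}\min_{x\in\mathbb E}\Big\{l_f(x,z)+\frac L2\|x-z\|^2-\langle\xi,\hat x\rangle\Big\}\\&=\min_{z\in Y}\Big\{f(z)-\langle g,z\rangle-b-\frac{\|g-\nabla f(z)\|^2}{2L}\Big\}.\end{aligned}$$

Fix $\eta>0$. For a positive definite operator $\Sigma$ on $\mathbb E\times\mathbb R$, with diagonal block $\Sigma_0$ on $\mathbb E$, let

$$\Omega(\Sigma):=\frac\eta2\left[\frac{\operatorname{tr}\Sigma_0}{\eta L}-n-\ln\frac{\det\Sigma}{\eta^2(\eta L)^n}\right].$$

The *master problem* is

$$U(Y,V):=\max_{\xi,\ \Sigma\succ0}\big\{\varphi_Y(\xi)-\Omega(\Sigma)\ :\ \|\hat v\|_\Sigma\le\langle\xi,\hat v\rangle\ \ \forall v\in V\big\}.\tag{4}$$

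Its constraints place an ellipsoid with center $\xi$ inside the cone of affine functions that are nonnegative on $V$. It is a convex program in $(\xi,\Sigma^{1/2})$ and involves only stored data. Its value does not increase when $Y$ or $V$ grows. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Problem (4) has a solution $(\xi,\Sigma)$ and Lagrange multipliers $\lambda_v\ge0$, and $\sum_v\lambda_v=1$. Set*

$$U:=U(Y,V),\qquad y:=\sum_{v\in V}\lambda_vv\in X,\qquad H:=\sum_{v\in V}\lambda_v\|\hat v\|_\Sigma+\Omega(\Sigma).$$

*Then the following statements hold:*

*a) $f(y)\le U+H$ and $-\Omega(\Sigma)\le H$;*

*b) every feasible pair $(\xi',\Sigma')$ satisfies $f(y)-\langle\xi',\hat y\rangle-\Omega(\Sigma')\le U$;*

*c) every feasible pair satisfies $\langle\xi',\hat v\rangle+\Omega(\Sigma')\ge0$ for $v\in V$, and $U\le f(v)$ for $v\in Y\cap V$;*

*d) $H\le\eta m\Lambda+\sqrt{\eta L}\,(\rho_m(X)+\delta)$ for every $m\ge1$.*

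**Lemma 2.3.** *If $(\xi,\Sigma)$ solves (4) and $v\in X$ satisfies $\langle\xi,\hat v\rangle\le0$, then $U(Y,V\cup\{v\})\le U(Y,V)-\eta/9$.*

## 3 Localization sliding method

Accelerated methods combine a sequence of feasible points with an auxiliary sequence that estimates $x^*$. In this section, the auxiliary sequence is supplied by a cutting-plane rule.

**Definition 3.1.** *A localization rule proposes a point $z_1\in\mathbb E$, receives a unit vector $u_1$, proposes $z_2$, and so on. It may call the LO oracle, and it may give up instead of making a proposal. For an integer $\tau\ge1$, it is a $\tau$-rule if it makes at most $4\tau$ LO calls before its $\tau$-th proposal, and there are no run and no $x\in X$ with*

$$\langle u_i,z_i-x\rangle\ge\tfrac12\delta\sqrt\tau\qquad\text{for } i=1,\dots,\tau.\tag{5}$$

The following procedure tries to reduce the objective value by $\Delta/2$.

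---

**Sliding procedure**

**Step 0** Let $\bar y\in X$, $\Delta\ge\varepsilon$, an integer $k\ge1$ and a $\tau$-rule be given. Make a gradient evaluation at $\bar y$. Set $\eta=\Delta/k$, $Y=V=\{\bar y\}$, $y^0=\bar y$, $U_0=f(\bar y)$ and $i=1$.

**Step 1** If the rule has given up, stop and report this. Otherwise, let $z$ be its current proposal, make a gradient evaluation at

$$\tilde x:=\Big(1-\frac1\tau\Big)y^{i-1}+\frac1\tau z,$$

and add $\tilde x$ to $Y$.

**Step 2** Solve (4) to obtain $\xi=(g,b)$, $\Sigma$, $U$, $y$ and $H$ as in Lemma 2.2.

- If $H>\Delta/8$, stop and report that $k$ is too small.
- Otherwise, if $U\le f(\bar y)-5\Delta/8$, return $y$.
- Otherwise, let $v$ be the LO answer for $g$. If $\langle\xi,\hat v\rangle<0$, add $v$ to $V$ and repeat Step 2.

**Step 3** Set $(y^i,U_i)=(y,U)$ and $p=\nabla f(\tilde x)-g$. Call the iteration *null* if $U_{i-1}-U_i<\Delta/(8\tau)$. In a null iteration, return $\bar y$ if $p=0$ or if this is the $\tau$-th null iteration, and otherwise pass $p/\|p\|$ to the rule.

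**Step 4** Set $i\leftarrow i+1$ and go to Step 1.

**end**

---

We make two remarks. First, the proposal $z$ changes only after null iterations, and it need not be feasible. Second, the value $U$ is nonincreasing throughout the procedure. This lets us bound the LO calls of all iterations together, whereas [5, 11] bound them for each projection subproblem separately.

The next lemma shows that a null iteration produces a deep cut.

**Lemma 3.2.** *If $f(\bar y)-f^*\ge\Delta$, then every null iteration has $p\ne0$ and*

$$\langle p,z-x^*\rangle\ge\tfrac12\delta\sqrt\tau\,\|p\|.$$

*Proof.* Let $(\xi,\Sigma)$ be the pair with which iteration $i$ reaches Step 3. The affine function

$$\Gamma(x):=l_f(x,\tilde x)-\langle\xi,\hat x\rangle-\Omega(\Sigma)$$

has gradient $p$. Since $\tilde x\in Y$, the definition of $\varphi_Y$ gives

$$U_i\le\Gamma(\tilde x)-\frac{\|p\|^2}{2L}.\tag{6}$$

The pair $(\xi,\Sigma)$ is feasible for all earlier master problems. Hence (3) and Lemma 2.2(b), or Lemma 2.2(c) if $i=1$, give $\Gamma(y^{i-1})\le U_{i-1}$.

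The last LO call shows that $\langle\xi,\hat x\rangle\ge0$ on $X$. By Lemma 2.2(a), it follows that $\Gamma(x^*)\le f^*+H\le f^*+\Delta/8$. Moreover, $U_{i-1}>f(\bar y)-5\Delta/8\ge f^*+3\Delta/8$. Therefore $\Gamma(x^*)\le U_{i-1}-\Delta/4$, and

$$\Gamma(\tilde x)=\Big(1-\frac1\tau\Big)\Gamma(y^{i-1})+\frac{\Gamma(x^*)+\langle p,z-x^*\rangle}\tau\le U_{i-1}-\frac\Delta{4\tau}+\frac{\langle p,z-x^*\rangle}\tau.$$

Combining this with (6) and $U_{i-1}-U_i<\Delta/(8\tau)$, we obtain

$$\langle p,z-x^*\rangle\ge\frac\Delta8+\frac{\tau\|p\|^2}{2L}\ge\frac12\sqrt{\frac{\tau\Delta}L}\,\|p\|.$$

The first inequality shows that $p\ne0$. The claim follows since $\Delta\ge\varepsilon$. □

**Proposition 3.3.** *The sliding procedure has the following properties:*

*a) it makes at most $6\tau$ gradient evaluations and $7k+10\tau$ LO calls;*

*b) it does not report that $k$ is too small if $k\ge256N(X)\Lambda$;*

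*c) if $f(\bar y)-f^*\le3\Delta/2$, then any point $y$ that it returns lies in $X$ and satisfies $f(y)-f^*\le\Delta$.*

*Proof.* (a) By Lemma 2.2(c), the values $U$ at which the procedure continues lie in $(f(\bar y)-5\Delta/8,\ f(\bar y)]$, and they are nonincreasing. So fewer than $5\tau$ iterations reach Step 3 without being null, and at most $\tau-1$ null iterations precede the last iteration. This bounds the gradient evaluations. By Lemma 2.3, at most $1+45k/8\le7k$ points are added to $V$. Each iteration makes at most one other LO call, and the rule makes at most $4\tau$.

(b) Let $m$ attain the minimum defining $N=N(X)$. Lemma 2.2(d) and $\Delta\ge\varepsilon$ give

$$\frac H\Delta\le\frac{m\Lambda}k+\frac{1+\rho_m/\delta}{\sqrt k}\le\frac{N\Lambda}k+\sqrt{\frac{2N}k}<\frac18.$$

(c) A point returned in Step 2 satisfies $f(y)\le U+H\le f(\bar y)-\Delta/2$. If $\bar y$ is returned in Step 3, then $f(\bar y)-f^*<\Delta$. Indeed, Lemma 3.2 would otherwise exclude $p=0$ and give (5) with $x=x^*$. □

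We now state the method. It uses a sequence of rules $\mathcal R_0,\mathcal R_1,\dots$, where $\mathcal R_j$ is a $\tau_j$-rule and $\tau_0\le\tau_1\le\cdots$.

---

**Localization sliding (LS) method**

**Step 0** Let $\bar y$ be the LO answer for $\nabla f(x^0)$. Let $\Delta$ be the least number of the form $(3/2)^i\varepsilon$, $i\ge0$, with $\Delta\ge LD^2$. Set $k=1$ and $j=0$.

**Step 1** Run the sliding procedure with $\bar y$, $\Delta$, $k$ and a fresh copy of $\mathcal R_j$. If $k$ is too small, double it and repeat this step. If the rule gives up, increase $j$ by one and repeat this step. Otherwise, replace $\bar y$ by the returned point.

**Step 2** If $\Delta=\varepsilon$, output $\bar y$. Otherwise, set $\Delta\leftarrow2\Delta/3$ and go to Step 1.

**end**

---

**Theorem 3.4.** *Assume (A1), (A2), and that $\mathcal R_j$ never gives up for some $j$. Then the LS method stops with an $\varepsilon$-solution after at most*

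$$\mathcal O\big(\tau_j(\Lambda+j)\big)\qquad\text{and}\qquad\mathcal O\big((N(X)\Lambda+\tau_j)(\Lambda+j)\big)$$

*gradient evaluations and LO calls, respectively.*

*Proof.* By induction and Proposition 3.3(c), every call starts with $f(\bar y)-f^*\le3\Delta/2$, and the output is an $\varepsilon$-solution. By Proposition 3.3(b), we always have $k\le512N(X)\Lambda$. There are $\mathcal O(\Lambda)$ values of $\Delta$, $\mathcal O(\Lambda)$ doublings of $k$, and at most $j$ changes of rule. Proposition 3.3(a) now gives the bounds. □

## 4 Two instances of the LS method

Both rules in this section depend on an integer $T\ge1$ through

$$\ell:=\lceil\log_2(4T+D/\delta)\rceil\ge3,\qquad s:=\delta\sqrt T,\qquad\sigma:=s\sqrt{24\ell}.\tag{7}$$

If $\tau\ge96T\ell$, then $\frac12\delta\sqrt\tau\ge\sigma$. We will use the following estimate.

**Lemma 4.1.** *Let $u_1,\dots,u_t$ be unit vectors with $t\le31T\ell$, and let $P:=\{y:|\langle u_i,y\rangle|\le\sigma\ \forall i\}$. Then $\gamma_{s^2I}(P/2)\ge1/2$.*

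*Proof.* The complement of $P/2$ has measure at most $2t\exp(-\sigma^2/(8s^2))=2te^{-3\ell}$, and $4t\le31\ell\,2^\ell\le e^{3\ell}$. □

### 4.1 Sets given by an oracle

The first rule proposes barycenters of a weighted Gaussian measure. It learns the long directions of $X$ from the LO oracle and enlarges the covariance along them. Here $T$ is a power of two.

---

**Adaptive Gaussian rule**

**Step 0** Set $M=1$.

**Step 1** If $M>T$, give up. Otherwise, start an *epoch* with $\theta=\sqrt{T/M}$, $S=s^2I$ and the weight function $w\equiv1$.

**Step 2** Choose $h\in\mathbb E$ minimizing $\int w_h\,d\gamma_S$, where

$$w_h(y):=w(y)\exp\big(\theta\|h\|_S-\langle h,y\rangle\big).$$

Let $z$ be the barycenter of $w_h\,d\gamma_S$ and let $g=S^{-1}z$. With two LO calls, find $v\in X$ maximizing $|\langle g,v\rangle|$.

**Step 3** If $|\langle g,v\rangle|\le\theta^2$, go to Step 4. Otherwise, make the *update* $S\leftarrow S+\theta^{-2}vv^\top$. If this is the $M$-th update of the epoch, double $M$ and go to Step 1. If not, go to Step 2.

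**Step 4** Set $w\leftarrow w_h$ and propose $z$. On receiving $u$, multiply $w(y)$ by $\exp(-\beta\max\{\langle u,y-z\rangle,0\})$, with $\beta>0$ so large that $\int w\,d\gamma_S$ is multiplied by at most $2/3$. Go to Step 2.

**end**

---

The weight $w$ is always positive and log-concave, so the integrals are finite. A suitable $\beta$ exists by Proposition 2.1(a), since $1-1/e<2/3$. The convex function $h\mapsto\ln\int w_h\,d\gamma_S$ is at least $\theta\|h\|_S$ minus a constant, because $w$ is bounded below near the origin. Hence it has a minimizer. The optimality condition $z\in\theta\,\partial\|\cdot\|_S(h)$ gives

$$\|g\|_S\le\theta,\qquad\text{and}\qquad g=\theta h/\|h\|_S\quad\text{if }h\ne0.\tag{8}$$

An update of $S$ may undo the progress made by earlier cuts. The purpose of $h$ is to enforce (8), which limits this loss.

**Lemma 4.2.** *The adaptive Gaussian rule is a $\tau$-rule for $\tau=48T\ell^2$.*

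*Proof.* Each execution of Step 2 leads to a proposal or an update, and there are fewer than $2T$ updates in total. This gives the required bound on the LO calls.

Suppose that some $x\in X$ satisfies $\langle u_i,z_i-x\rangle\ge\sigma$ for all the answers received. There are at most $\ell$ epochs, so it suffices to show that each has at most $t:=10T\ell$ proposals. Assume that an epoch has $t+1$ proposals.

At the time of a proposal, define

$$\psi(a):=\ln\int w(a+y)\,d\gamma_S(y),\qquad\Phi:=\psi(0).$$

The function $\psi$ is concave by Proposition 2.1(b), and differentiating the Gaussian density gives $\nabla\psi(0)=S^{-1}z=g$. Together with the test in Step 3, this yields

$$\psi(a)\le\Phi+\langle g,a\rangle\quad\forall a\in\mathbb E,\qquad|\langle g,v\rangle|\le\theta^2\quad\forall v\in X.\tag{9}$$

*Upper bound on $\Phi$.* Replacing $w$ by $w_h$ does not increase the integral, since $h=0$ is admissible. In particular, $\Phi\le0$ at the first proposal. Let $\Phi$ and $\Phi'$ be the values at two consecutive proposals. If no update occurs between them, then $\Phi'\le\Phi-\ln(3/2)$. Suppose instead that $j\ge1$ updates change $S$ to $S'$, and let $a$ be a centered Gaussian vector with covariance $S'-S$. With $w$, $\psi$ and $g$ taken at the earlier proposal, (9) gives

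$$e^{\Phi'}\le\int w\,d\gamma_{S'}=\mathbf E\,e^{\psi(a)}\le\exp\Big(\Phi+\tfrac12\langle g,(S'-S)g\rangle\Big)\le\exp\Big(\Phi+\tfrac12j\theta^2\Big).$$

Fewer than $M\le T$ updates precede proposal $t+1$, and $M\theta^2=T$. At that proposal, therefore,

$$\Phi\le-(t-T)\ln(3/2)+T/2\le-4T\ell+T.\tag{10}$$

*Lower bound on $\Phi$.* Let $P$ be the set of Lemma 4.1 for the $t$ answers of this epoch. On $x+P$, all the factors produced by these answers equal one. By (8) and (9), every $h$ accepted in Step 4 satisfies $\langle h,x\rangle\le\theta\|h\|_S$, with the $S$ in use at that time. So on $x+P$, the function $\ln w$ is affine, and it is nonnegative at $x$. Since $P$ is symmetric, Jensen's inequality gives $\psi(x)\ge\ln\gamma_S(P)$.

Let $v_1,\dots,v_j$, $j<T$, be the vectors used in the updates. Then $\gamma_S$ is the law of $s\chi+\theta^{-1}\sum_i\chi_iv_i$, where the vector $\chi$ and the scalars $\chi_i$ are independent and standard Gaussian. This sum lies in $P$ if $s\chi\in P/2$ and $|\chi_i|\le\delta/(TD)$ for every $i$, because $\theta\ge1$ and $\delta\le\sigma/2$. Each scalar event has probability at least $\delta/(3TD)\ge4^{-\ell}$. By Lemma 4.1, $\ln\gamma_S(P)\ge-2T\ell$. Now (9) gives

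$$\Phi\ge\psi(x)-\theta^2\ge-2T\ell-T,$$

which contradicts (10) because $\ell\ge3$. □

The widths of $X$ enter only through the number of updates.

**Lemma 4.3.** *If $T\ge8\ell\,G(X)$, then the adaptive Gaussian rule never gives up.*

*Proof.* Let $m$ attain the minimum defining $G=G(X)$, and let $W$ attain $\rho_m$. Take the power of two $M\in[4m\ell,8m\ell)$. Then $M\le T$. Suppose that the epoch with this value of $M$ makes $M$ updates.

At each update, (8) gives $\theta^2<|\langle g,v\rangle|\le\theta\|v\|_{S^{-1}}$, so $\det S$ at least doubles. On the other hand, the determinant of a positive definite operator is at most the product of the determinants of its diagonal blocks on $W$ and $W^\perp$. We bound the eigenvalues of the first block and use $\ln\det(I+A)\le\operatorname{tr}A$ for the second. This gives

$$M\ln2\le\ln\det\frac S{s^2}\le m\ln\Big(1+\frac{D^2}{\delta^2}\Big)+\frac{M\rho_m^2}{\theta^2s^2}.$$

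The first term on the right is at most $2m\ell\ln2\le(M/2)\ln2$. For the second,

$$\frac{\rho_m^2}{\theta^2s^2}=\frac{M\rho_m^2}{T^2\delta^2}\le\frac{8\ell G^2}{T^2}\le\frac18.$$

Hence $\ln2\le(\ln2)/2+1/8$, which is false. □

We can now state the main upper bound.

**Theorem 4.4.** *Assume (A1) and (A2), and let $\mathcal R_j$ be the adaptive Gaussian rule with $T=2^j$. Then the LS method stops with an $\varepsilon$-solution after at most*

$$\mathcal O\big(G(X)\Lambda^4\big)\qquad\text{and}\qquad\mathcal O\big(N(X)\Lambda^4\big)$$

*gradient evaluations and LO calls, respectively. The constants are absolute.*

*Proof.* Since $G(X)\le1+D/\delta$, the hypothesis of Lemma 4.3 holds for some $T=2^j=\mathcal O(G(X)\Lambda)$. For this $T$, both $j$ and $\ell$ are $\mathcal O(\Lambda)$, and Lemma 4.2 gives $\tau_j=\mathcal O(G(X)\Lambda^3)$. Apply Theorem 3.4 and $G(X)\le\frac32N(X)$. □

In the setting of [5], only the part of the feasible set near $x^0$ matters.

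**Corollary 4.5.** *Assume (A2). Let $X\ni x^0$ be closed and convex, possibly unbounded, with an LO oracle for each set $X\cap B(x^0,R)$. Suppose that (1) has a solution at an unknown distance $d_0$ from $x^0$. Put $X_0:=X\cap B(x^0,\max\{d_0,\delta\})$ and $\Lambda_0:=\log_2(2+d_0/\delta)$. Then an $\varepsilon$-solution can be generated within $\mathcal O(G(X_0)\Lambda_0^5)$ gradient evaluations and $\mathcal O(N(X_0)\Lambda_0^5)$ LO calls.*

*Proof.* Apply Theorem 4.4 to $X\cap B(x^0,R)$ for $R=\delta,2\delta,4\delta,\dots$, and keep the best output. The first run with $R\ge d_0$ gives an $\varepsilon$-solution. There are $\mathcal O(\Lambda_0)$ runs up to that one. By convexity and $x^0=0$, their feasible sets lie in $2X_0$, so their widths are at most $2\rho_m(X_0)$. □

### 4.2 Sets with a known superset

Suppose now that a compact convex set $K$ with $X\subset K\subset B(0,D)$ is known explicitly, so that computations involving $K$ need no oracle. Let $e_m(K)$ be the least $r$ such that $2^m$ balls of radius $r$, centered in $K$, cover $K$. Define

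$$J(K):=\min_{m\ge1}\{m+e_m(K)/\delta\}\le1+D/\delta.$$

Take $T=\lceil J(K)\rceil$ in (7). There is a set $\mathcal N\subset K$ of at most $2^T$ points such that every point of $K$ is within $T\delta$ of $\mathcal N$. The function

$$\pi(y):=\max_{a\in\operatorname{conv}\mathcal N}\phi_s(y-a)$$

is log-concave, since the squared distance to a convex set is convex. The *entropy rule* proposes the barycenter of $\pi$ restricted to the intersection of the halfspaces $\{y:\langle u_i,y-z_i\rangle\le0\}$ obtained so far. It makes no LO calls and never gives up. Its analysis rests on the next estimate, which is proved in Appendix B.

**Lemma 4.6.** $\int\pi(y)\,dy\le e^{11T\ell}$.

**Theorem 4.7.** *Assume (A1) and (A2), and let $K$ be as above. If every $\mathcal R_j$ is the entropy rule, with $\tau_j=96T\ell$, then the LS method stops with an $\varepsilon$-solution after at most*

$$\mathcal O\big(J(K)\Lambda^2\big)\qquad\text{and}\qquad\mathcal O\big((N(X)+J(K))\Lambda^2\big)$$

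*gradient evaluations and LO calls, respectively.*

*Proof.* By Theorem 3.4, it suffices to show that the entropy rule is a $96T\ell$-rule. Suppose that $\langle u_i,z_i-x\rangle\ge\sigma$ for some $x\in X$ and all $i\le t:=31T\ell$. Let $C$ be the intersection of the first $t$ halfspaces. Proposition 2.1(a) and Lemma 4.6 give

$$\int_C\pi\le(2/3)^te^{11T\ell}\le e^{-T\ell}.$$

On the other hand, $C\supset x+P$, with $P$ as in Lemma 4.1. Choose $a\in\mathcal N$ with $\|x-a\|\le T\delta$. By the symmetry of $P$ and Jensen's inequality,

$$\int_C\pi\ge\gamma_{s^2I}(x-a+P)\ge e^{-\|x-a\|^2/(2s^2)}\gamma_{s^2I}(P)\ge\tfrac12e^{-T/2}.$$

The two bounds are incompatible because $\ell\ge3$. □

**Remark 4.8.** If $K$ has $\nu$ vertices, Maurey's sampling argument shows that the averages of $j$ vertices form a net of radius $D/\sqrt j$. Hence

$$J(K)=\mathcal O\big(1+\log\nu+(LD^2\log\nu/\varepsilon)^{1/3}\big).$$

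For example, on any compact convex subset of a known simplex, $\varepsilon^{-1/3}$ gradients and $\varepsilon^{-1}$ LO calls suffice simultaneously, up to logarithms.

If $K=X$, covering the projection of $X$ on a subspace attaining $\rho_m$ by balls of radius $\delta$ gives

$$J(X)=\mathcal O\Big(\Lambda\min_{m\ge1}\{m+\rho_m(X)/\delta\}\Big).$$

Thus explicit knowledge of $X$ removes the factor $\sqrt m$ from $G(X)$.

## 5 Lower complexity bounds

In this section, we show that the factor $\sqrt m$ cannot be removed when $X$ is given by oracles.

A *profile* is a nonincreasing sequence $a=(a_m)_{m\ge1}$ with $\inf_ma_m>0$. Let $\mathcal X(a)$ consist of the compact convex sets $X\ni x^0=0$, in all dimensions, with $\rho_m(X)\le a_m$ for every $m$. Define $G_a$ and $N_a$ by (2), with $a_m$ in place of $\rho_m(X)$. The infimum of $a$ may be arbitrarily small. Note also that replacing $a_m$ by $\max\{a_m,\delta\}$ changes $G_a$ and $N_a$ by a factor of at most two.

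A *convex oracle* for $X$ receives a closed convex function $c:\mathbb E\to(-\infty,\infty]$ that is finite at $x^0$, and returns a minimizer of $c$ over $X$. The LO oracle, projection onto $X$, and the oracle of [5] are special cases. Methods may know $a$, $L$ and $\varepsilon$. They and all selections below are taken to be measurable.

**Theorem 5.1.** *Let a profile $a$, numbers $L,\varepsilon>0$ and an integer $Q$ be given.*

*a) Consider a randomized method that accesses $X$ only by at most $Q$ calls to a convex oracle, and makes fewer than $\lfloor G_a/32\rfloor$ gradient evaluations. In every sufficiently large dimension, there are $X\in\mathcal X(a)$, a convex oracle for $X$, and $f$ satisfying (A2), for which the method fails to output an $\varepsilon$-solution with probability at least $1/2$.*

*b) Consider a randomized method that accesses $X$ only by fewer than $\lfloor N_a/32\rfloor$ LO calls, and whose output is almost surely feasible for every $X\in\mathcal X(a)$. There are $X\in\mathcal X(a)$, an LO oracle for $X$, and $f$ satisfying (A2), for which it almost surely fails to output an $\varepsilon$-solution.*

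Part (b) is the sparsity argument of [8, 9]. The objective in part (a) is a smoothed maximum of linear functions, as in [6], with random directions, as in [23]. The additional ingredient is a set with small widths on which auxiliary convex problems reveal no new direction.

*Proof of (a).* We may assume $T:=\lfloor G_a/32\rfloor\ge1$. In this proof, set

$$\sigma:=\frac{\delta G_a}{\sqrt{8T}},\qquad R:=\sigma\sqrt T,\qquad\beta:=\frac\sigma{4T},\qquad r:=\frac\beta4,\qquad\zeta:=\min\{\delta,\inf_ma_m\}.$$

*The set.* Let $u_1,\dots,u_T$ be a uniformly random orthonormal system. For $0\le t\le T$, define

$$p_t:=\sigma\sum_{i=1}^tu_i,\qquad z_t:=\Big(1-\frac t{2T}\Big)p_t,\qquad X_t:=\operatorname{conv}\big(B(0,\zeta)\cup\{z_0,\dots,z_t\}\big),$$

and let $X:=X_T$. For $m>T$, we have $\rho_m(X)\le\zeta\le a_m$. For $m\le T$, put $q=\lceil T/m\rceil$, and let $W$ be spanned by the vectors $p_{jq}$ with $1\le j<m$ and $jq\le T$. Every $z_t$ is within

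$$\sigma\sqrt q\le\sigma\sqrt{2T/m}=\frac{\delta G_a}{2\sqrt m}\le a_m$$

of $W$. The last inequality follows from $m\le G_a/2$ and the definition of $G_a$. Hence $X\in\mathcal X(a)$.

*The function.* Put $h_0(x):=\|x\|-R$ and $h_i(x):=-\langle u_i,x\rangle-i\beta$ for $i\ge1$. Define

$$F_t:=\max_{0\le i\le t}h_i,\qquad f_t(x):=Lr\min_{y}\Big\{F_t(y)+\frac{\|y-x\|^2}{2r}\Big\},\qquad f:=f_T.$$

Each $F_t$ is convex and 1-Lipschitz. By the standard properties of Moreau envelopes, $f_t$ satisfies (A2) and

$$F_t-r/2\le f_t/(Lr)\le F_t.\tag{11}$$

The minimizer $y$ lies in $B(x,r)$, so $f_t(x)$ and $\nabla f_t(x)$ depend only on the restriction of $F_t$ to this ball.

*The oracle and a simulation.* Fix a selection of minimizers. Given $c$, the oracle for $X_t$ finds the least $i$ with $\min_{X_i}c=\min_{X_t}c$, and returns the selected minimizer over $X_i$. The true oracle is the one for $X_T$.

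We may assume that the method makes exactly $T-1$ gradient evaluations, and we call its output the $T$-th query point. Simulate it as follows. Answer the $t$-th gradient evaluation using $f_t$. Answer a call to the convex oracle made after $t$ gradient evaluations using $X_t$.

For such a call, let $x_c$ be the answer. Since $0\in\operatorname{dom}c\cap\operatorname{int}X_t$, there is $\nu\in\partial c(x_c)$ such that $x_c$ minimizes $\langle\nu,\cdot\rangle$ over $X_t$. Call these vectors $\nu$, together with the $T$ query points, the *test vectors*.

A test vector $y$ generated after $t$ gradient evaluations is determined by the random seed and $u_1,\dots,u_t$. Conditionally on these, each $u_j$ with $j>t$ is uniform on the unit sphere of a space of dimension $n-t$. Hence $\mathbf E\langle u_j,y\rangle^2\le\|y\|^2/(n-T)$. Let

$$\kappa:=\min\Big\{\frac\beta{8R},\ \frac\zeta{2T^2\sigma}\Big\}\le\frac12,\qquad n\ge T+\frac{2T(Q+T)}{\kappa^2}.$$

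By Markov's inequality and a union bound, with probability at least $1/2$,

$$|\langle u_j,y\rangle|\le\kappa\|y\|\quad\text{for every such }y,\ t\text{ and }j>t.\tag{12}$$

We show that on this event all simulated answers are the true ones.

*Answers about the set.* Let $\nu$ be generated after $t$ gradient evaluations, and let $j>t$. With $\lambda:=(2T-j)/(2T-t)\le1-1/(2T)$, we have

$$z_j=\lambda z_t+\Big(1-\frac j{2T}\Big)\sigma\sum_{t<i\le j}u_i.$$

By (12),

$$\langle\nu,z_j\rangle\ge\lambda\langle\nu,z_t\rangle-T\sigma\kappa\|\nu\|\ge\lambda\langle\nu,z_t\rangle-(1-\lambda)\zeta\|\nu\|\ge\min_{x\in X_t}\langle\nu,x\rangle.$$

Thus $x_c$ minimizes $\langle\nu,\cdot\rangle$, and hence $c$, over all of $X$. So $\min_{X_t}c=\min_Xc$, and the two oracles agree.

*Answers about the function.* Let $x$ be the $t$-th query point, $y\in B(x,r)$ and $j>t$. If $\|x\|\le2R$, then (12) gives $|\langle u_i,y\rangle|\le\beta/2$ for all $i\ge t$, and so $h_j(y)\le h_t(y)$. If $\|x\|>2R$, then

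$$h_j(y)\le\kappa\|x\|+r-\beta\le\|x\|/2-r\le h_0(y).$$

In both cases $F_t=F_T$ on $B(x,r)$, and the answers agree.

*The error.* Let $x$ be the output. If $\|x\|>2R$, then $F_T(x)>0$. Otherwise, (12) gives $F_T(x)\ge h_T(x)\ge-\beta/4-T\beta\ge-5\sigma/16$. On the other hand, $z_T=p_T/2\in X$ satisfies $F_T(z_T)\le-\sigma/2$. Since $r/2\le\sigma/32$, (11) yields

$$f(x)-f^*>\frac{Lr\sigma}8=\frac{L\sigma^2}{128T}=\frac{\varepsilon G_a^2}{1024T^2}\ge\varepsilon.$$

The method thus fails with probability at least $1/2$ over its seed and the orthonormal system. The same bound then holds for some fixed system. □

*Proof of (b).* Let $T:=\lfloor N_a/32\rfloor\ge1$ and $\alpha:=\delta\sqrt{N_a/2}$, and let $u_1,\dots,u_{2T}$ be orthonormal. For $m\le2T$, the definition of $N_a$ gives $a_m\ge\alpha$. Hence all the sets

$$X_I:=\operatorname{conv}(\{0\}\cup\{\alpha u_i:i\in I\}),\qquad I\subset\{1,\dots,2T\},$$

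belong to $\mathcal X(a)$. Let their oracles return the first minimizing vertex in the order $0,\alpha u_1,\alpha u_2,\dots$. Let $X$ be the largest of these sets, and let $f(x)=\frac L2\|x-p\|^2$ with $p=\frac\alpha{2T}\sum_iu_i\in X$.

If $I$ indexes the nonzero vertices returned in a run on $X$, then the run on $X_I$ with the same seed is identical. There are finitely many sets $I$, so the output almost surely lies in $X_I$. Since $|I|<T$, its error is at least

$$\frac L2\,T\Big(\frac\alpha{2T}\Big)^2=\frac{\varepsilon N_a}{16T}\ge2\varepsilon.\qquad\square$$

**Remark 5.2.** In part (a), the convex hull of $p_0,\dots,p_T$ is isometric to a set of monotone functions from $[0,1]$ to $[0,R]$ in $L_2[0,1]$. The class of all such functions can be covered by $2^m$ balls of radius $\mathcal O(R/m)$ [21, Theorem 2.7.5]. Hence $e_m(X)=\mathcal O(R/m+\zeta)$ and $J(X)=\mathcal O(\sqrt{G_a})$. By Theorem 4.7, these instances need only $\tilde{\mathcal O}(\sqrt{G_a})$ gradient evaluations once $X$ is known, against $\Omega(G_a)$ when it is accessed through projections.

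## Appendix

### A Properties of the master problem

**Proof of Lemma 2.2.** Let $\omega=\omega(\Sigma):=\min_{x\in\mathbb E}\|\hat x\|_\Sigma$. Then $\omega^2$ is the Schur complement of $\Sigma_0$, so $\det\Sigma=\omega^2\det\Sigma_0$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $\Sigma_0/(\eta L)$, then

$$\Omega(\Sigma)=\frac\eta2\sum_{i=1}^n(\mu_i-1-\ln\mu_i)-\eta\ln\frac\omega\eta\ \ge\ -\frac\omega2,\tag{13}$$

where we used $\ln t\le t/2$.

We first prove that the maximum is attained. Fix $v\in V$. For a feasible pair, put $t=\langle\xi,\hat v\rangle\ge\|\hat v\|_\Sigma\ge\omega$. There is a constant $C$ such that $\varphi_Y(\xi)\le C-t-\|g\|^2/(4L)$. By (13), on a superlevel set of the objective, $g$ and $t$ are bounded, and $\omega$ and the $\mu_i$ stay in a compact subset of $(0,\infty)$. Since $\Sigma_0$ and $\|\hat v\|_\Sigma$ are bounded, so is $\Sigma$, and its determinant is bounded away from zero. Hence the superlevel set is compact.

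The problem is convex in $(\xi,\Sigma^{1/2})$, and it is strictly feasible for large $b$. So multipliers exist, and $(\xi,\Sigma)$ maximizes

$$\Big[\varphi_Y(\xi')+\sum_v\lambda_v\langle\xi',\hat v\rangle\Big]-\Big[\sum_v\lambda_v\|\hat v\|_{\Sigma'}+\Omega(\Sigma')\Big]$$

over all $\xi'$ and $\Sigma'\succ0$, with value $U$. The coefficient of $b'$ must vanish, so $\sum_v\lambda_v=1$. The two brackets are independent. Thus $H$ is the minimum of the second, and $U+H$ is the maximum of the first.

(a) If $\xi'$ represents $l_f(\cdot,y)$, then $\varphi_Y(\xi')\ge0$ by (3). Hence $U+H\ge f(y)$. By (13), $H\ge\omega+\Omega(\Sigma)\ge\omega/2\ge-\Omega(\Sigma)$.

(b) Feasibility gives

$$\langle\xi',\hat y\rangle+\Omega(\Sigma')\ge\sum_v\lambda_v\|\hat v\|_{\Sigma'}+\Omega(\Sigma')\ge H.$$

Now use (a).

(c) The first claim follows from $\langle\xi',\hat v\rangle\ge\omega(\Sigma')$ and (13). The second follows from the first, since $\varphi_Y(\xi)\le f(v)-\langle\xi,\hat v\rangle$ for $v\in Y$.

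(d) Let $W$ attain $\rho_m$. Let $A$ act as $(\delta/D)I$ on $W$ and as $I$ on $W^\perp$, and take $\Sigma'=\operatorname{diag}(\eta LA^2,\eta^2)$. Then

$$\Omega(\Sigma')\le-\eta\ln\det A\le\eta(m-1)\Lambda,\qquad\|\hat v\|_{\Sigma'}\le\sqrt{\eta L}\,(\rho_m+\delta)+\eta\quad\forall v\in X.$$

Substitute $\Sigma'$ in the second bracket and use $\Lambda\ge1$. □

**Proof of Lemma 2.3.** The argument adapts the volume reduction for inscribed ellipsoids [20]. Let $(\xi',\Sigma')$ solve the problem for $V\cup\{v\}$, and let $U$ and $U'$ be the two optimal values. Write $\Sigma=CC^\top$ and $\Sigma'=CA^2C^\top$, where $A$ is diagonal with positive entries $\alpha_i$. Put

$$\bar\xi:=\frac{\xi+\xi'}2,\qquad d:=\frac{\xi'-\xi}2,\qquad t:=\frac{\|\hat v\|_{\Sigma'}}{\|\hat v\|_\Sigma},$$

and let $d_{\mathbb E}$ be the component of $d$ in $\mathbb E$. Since $\varphi_Y(\xi)+\|g\|^2/(2L)$ is concave,

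$$\varphi_Y(\bar\xi)\ge\frac{\varphi_Y(\xi)+\varphi_Y(\xi')}2+\frac{\|d_{\mathbb E}\|^2}{2L}.\tag{14}$$

We will find $\bar\Sigma$ such that $(\bar\xi,\bar\Sigma)$ is feasible for $V$ and

$$\bar\Sigma\preceq\frac{\Sigma+\Sigma'}2+dd^\top,\qquad\det\bar\Sigma\ge\frac98\sqrt{\det\Sigma\,\det\Sigma'}.\tag{15}$$

The term $dd^\top$ contributes $\|d_{\mathbb E}\|^2/(2L)$ to the trace part of $\Omega$, and (14) compensates for it. So (15) gives $U\ge(U+U')/2+(\eta/2)\ln(9/8)$. This proves the lemma, since $\ln(9/8)>1/9$.

If $t\le1/2$, take $\bar\Sigma=C((I+A)/2)^2C^\top$. Feasibility follows from the triangle inequality, and the first part of (15) follows from $((I+A)/2)^2\preceq(I+A^2)/2$. The ratio $\det\bar\Sigma/\sqrt{\det\Sigma\det\Sigma'}$ equals $\prod_i(1+\alpha_i)^2/(4\alpha_i)$. Every factor is at least one. Since $\min_i\alpha_i\le t\le1/2$, some factor is at least $9/8$.

If $t>1/2$, take $\bar\Sigma=\Theta+dd^\top$ with $\Theta:=CAC^\top\preceq(\Sigma+\Sigma')/2$. The Cauchy–Schwarz inequality gives $\|\hat x\|_\Theta^2\le\|\hat x\|_\Sigma\|\hat x\|_{\Sigma'}$ for every $x$. For $x\in V$, it follows that

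$$\|\hat x\|_{\bar\Sigma}^2\le\langle\xi,\hat x\rangle\langle\xi',\hat x\rangle+\langle d,\hat x\rangle^2=\langle\bar\xi,\hat x\rangle^2,$$

which proves feasibility. Finally, $\det\Theta=\sqrt{\det\Sigma\det\Sigma'}$ and $\langle d,\hat v\rangle\ge\|\hat v\|_{\Sigma'}/2$. Therefore

$$\frac{\det\bar\Sigma}{\det\Theta}=1+\|d\|_{\Theta^{-1}}^2\ge1+\frac{\langle d,\hat v\rangle^2}{\|\hat v\|_\Theta^2}\ge1+\frac t4>\frac98.\qquad\square$$

### B Proof of Lemma 4.6

We cover $\operatorname{conv}\mathcal N$ by few translates of a set of small Gaussian width. Estimates of this kind, for convex hulls of few points with small covering numbers, go back to Milman and Szarek [16].

Put $r=T\delta$. For each pair $p,p'\in\mathcal N$, the midpoint lies in $K$, so it can be written as $q+ru$ with $q\in\mathcal N$ and $\|u\|\le1$. Let $\mathcal U$ consist of one such $u$ for each pair, the normalized differences of distinct points of $\mathcal N$, and the origin. Then $|\mathcal U|\le2\cdot4^T$. Let $Z_1:=\operatorname{conv}\mathcal U$.

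Every average of $2^j$ points of $\mathcal N$ belongs to $\mathcal N+jrZ_1$. This follows by induction on $j$: split the average into two halves, and round the midpoint of the two resulting points of $\mathcal N$.

Now let $x\in\operatorname{conv}\mathcal N$. Let $\bar x$ be the average of $4^\ell$ independent random points of $\mathcal N$, each with mean $x$. Then $\mathbf E\|\bar x-x\|\le2^{-\ell}D\le r$. Write $\bar x=p+y$ with $p\in\mathcal N$ and $y\in2\ell rZ_1$, and fix $p_0\in\mathcal N$ within $r$ of $x$. We have $\mathbf E\|p-p_0\|\le(2\ell+2)r$ and $p-p_0\in\|p-p_0\|Z_1$. Taking expectations gives

$$x=p_0+\mathbf E(p-p_0)+\mathbf Ey\in p_0+(4\ell+2)rZ_1.$$

Thus $\operatorname{conv}\mathcal N\subset\mathcal N+Z$, where $Z:=5\ell rZ_1$. For a standard Gaussian vector $\chi$,

$$\frac1s\,\mathbf E\max_{a\in Z}\langle\chi,a\rangle\le\frac{5\ell r}s\sqrt{2\ln|\mathcal U|}\le5\ell\sqrt T\sqrt{6T\ln2}\le10.5\,T\ell.$$

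Applying Proposition 2.1(c) to each of the at most $2^T$ translates of $Z$, we conclude that $\int\pi\le2^Te^{10.5T\ell}\le e^{11T\ell}$. □
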